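# A Dichotomy for Branch and Cut on the Traveling Salesman Problem with Subdivision-Stable Cuts

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study branch and cut in the edge variables, with arbitrary branching and rounding and an oracle for an arbitrary class of valid inequalities. Fix a point outside a traveling salesman polytope that satisfies the degree equations and bounds and has an edge of value 1. We show that if the class misses a constant fraction of the $n$-city points obtained by subdividing this edge, then some instance with bounded integer distances needs $2^{\Omega(n)}$ inequalities from the oracle. A dichotomy follows for classes whose relaxations are closed under such subdivisions: either $n-1$ linear programs solve every instance, or the method is exponential. We also give instances with $O(n)$-bit distances that need exponentially many cuts when the oracle supplies all valid inequalities with integer coefficients of absolute value $2^{o(n)}$. No complexity assumption is used.

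*Key words and phrases.* Traveling salesman problem, branch and cut, lower bounds, Chvátal rank.

## RESULTS

Cook and Hartmann [3], building on Chvátal, Cook, and Hartmann [2], proved that branch and cut for the traveling salesman problem takes exponential time with an oracle for the subtour constraints, and also with one for the clique-tree inequalities. They branch on single edges. Dadush and Tiwari [4] gave a related counting argument for general disjunctions, and Dey, Dubey, and Molinaro [5] obtained the bound $2^{n/16-2}$ for general branching over the subtour polytope. Pegden and Sevekari [12] treat combs of bounded size on random Euclidean instances. Kaibel and Weltge [7] show that a formulation in the edge variables that serves all distance vectors at once needs $2^{\Omega(n)}$ inequalities, but this does not bound the number needed for one instance.

The bounds for single instances all concern particular families of cuts, so they leave open whether a richer family would succeed. We settle this for every family that is stable under subdividing edges of value 1. Such a family escapes an exponential lower bound only if it gives a complete description of the traveling salesman polytope once one edge has been fixed (Theorem 2). The reason is that one small point, missed together with its subdivisions, can be turned into a hard instance (Theorem 1). Theorem 3 gives an explicit bound, with large distances, that depends only on the size of the coefficients of the cuts.

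We identify edge sets with their incidence vectors and call a hamiltonian circuit of $K_n$ a *tour*. Let $G$ be a spanning subgraph of $K_n$ with a set $E^*$ of *required* edges. A *defect* of a 2-factor $T$ of $K_n$ is a required edge that $T$ omits or an edge outside $G$ that $T$ uses. A node is *clean* if no defect meets it. Let $\pi_e$ be 0 on $E^*$, 1 on the other edges of $G$, and 2 elsewhere. If $T$ has $\operatorname{def}(T)$ defects, then

$$\pi^{\mathrm T}T=n-|E^*|+\operatorname{def}(T).\tag{1}$$

Our first lemma imposes Boolean formulas, built from $\neg$, $\wedge$, and $\vee$, on the hamiltonian circuits of a graph. It creates no edge that records the value of a compound subformula, so a linear inequality has no direct access to those values. Billera and Sarangarajan [1] realized all 0–1 polytopes as faces of asymmetric traveling salesman polytopes, and Maksimenko [9] treated formulas in conjunctive normal form. We need arbitrary formulas and linear size. The ties in the proof are a form of the exclusive-or device of Garey, Johnson, and Tarjan [6].

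LEMMA 1. *Let $H$ be a simple graph with an edge $h$. Let $F_1,\dots,F_r$ be formulas in the variables $x_e$, $e\in E(H)\setminus\{h\}$, with $L$ occurrences of variables in all. For every $n\ge |V(H)|+14L+2r$ there are a graph $G$ on $n$ nodes including $V(H)$, a set of required edges, pairwise disjoint sets $S(e)$ and $S(F_j)$ of new nodes, and an affine map $\Psi:\mathbb R^{E(H)}\to\mathbb R^{E(K_n)}$ with the following properties.*

(a) *Every coordinate of $\Psi$ is $0$, $1$, $x_e$, or $1-x_e$, and is $0$ outside $G$. Each $e\ne h$ has a nonrequired edge $e'$ of $G$ with $\Psi(x)_{e'}=x_e$. If $x_e$ occurs in no formula, then $e'=e$ and no other coordinate depends on $x_e$. Nodes of $H$ keep their degrees, and new nodes have degree at most 3.*

(b) *If $x$ is a hamiltonian circuit of $H$ through $h$, then $\Psi(x)$ is a 2-factor without defects. If $x$ also satisfies all the formulas, then $\Psi(x)$ is a tour.*

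(c) *Let $T$ be any tour, and put $\xi_e=T_{e'}$. If $S(F_j)$ and the sets $S(e)$ for the variables of $F_j$ are clean, then $\xi$ satisfies $F_j$. If $v\in V(H)$ is not an end of $h$, and $v$ and the sets $S(e)$ for $e\in\delta(v)$ are clean, then $\xi(\delta(v))=2$.*

PROOF. Give each occurrence of a variable a hexagon with nodes $0,\dots,5$ in cyclic order. Its perfect matchings are

$$\Pi_0=\{01,23,45\},\qquad \Pi_1=\{12,34,50\}.$$

For each subformula we join its hexagons by required edges into a *module*. Six nodes of the module, its *terminals*, are numbered $0,\dots,5$ and meet no required edge. Every other node meets exactly one. We maintain the following property. Give each occurrence a truth value $i$ and select $\Pi_i$ in its hexagon. Then the selected and required edges form three paths that cover the module and pair the terminals according to $\Pi_j$, where $j$ is the value of the subformula.

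A single hexagon has this property. For a negation, shift the numbers of the terminals by one modulo 6, which exchanges $\Pi_0$ and $\Pi_1$. For the disjunction of modules with terminals $0,\dots,5$ and $0',\dots,5'$, add the required edges $10'$, $32'$, and $45'$. Take $0,1',2,3',4',5$, in this order, as the new terminals. The three paths pass through the twelve old terminals as follows.

| Values | First path | Second path | Third path |
|---|---|---|---|
| $0,0$ | $0,1,0',1'$ | $2,3,2',3'$ | $4',5',4,5$ |
| $0,1$ | $1',2',3,2$ | $3',4'$ | $5,4,5',0',1,0$ |
| $1,0$ | $1',0',1,2$ | $3',2',3,4,5',4'$ | $5,0$ |
| $1,1$ | $1',2',3,4,5',0',1,2$ | $3',4'$ | $5,0$ |

So the property is preserved. Conjunctions follow from De Morgan's law.

In the module of $F_j$, join terminal 0 to terminal 1, and 2 to 3, by paths of two required edges. Let $S(F_j)$ consist of the hexagon nodes and the two new nodes. If $F_j$ is true, the selected and required edges form one path from terminal 4 to terminal 5 covering $S(F_j)$. If it is false, they contain a circuit. Delete $h$ and connect the modules in series between its ends, using required edges at terminals 4 and 5.

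Next we *tie* each hexagon to its variable $x_e$. Insert four consecutive nodes $\alpha_1,\dots,\alpha_4$ into $e$ and four nodes $\beta_1,\dots,\beta_4$ into the edge $01$ of the hexagon, and add the required edges $\alpha_i\beta_i$. Let $S(e)$ consist of the nodes of all ties on $e$, and let $e'$ be the first edge of the subdivided $e$. There are now $|V(H)|+14L+2r$ nodes. To reach $n$, replace the required edge at one end of $h$ by a path of required edges.

Suppose that the eight nodes of a tie are clean for a tour $T$. On the five consecutive path edges meeting the $\alpha_i$, the values of $T$ have the form $(y,1-y,y,1-y,y)$. The same holds on the $\beta$ side, with some $y'$. If $y=y'$, then $T$ contains a circuit of length four, so $y'=1-y$. Thus $T$ traverses the tie as

$$\alpha_1\beta_1\beta_2\alpha_2\alpha_3\beta_3\beta_4\alpha_4$$

when $y=1$, and with the two letters exchanged when $y=0$. Consecutive ties on $e$ share an outer edge. If all of $S(e)$ is clean, they therefore all have $y=\xi_e$.

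Define $\Psi$ on the ties by these patterns with $y=x_e$. In the corresponding hexagon put $x_e$ on $\Pi_1$ and $1-x_e$ on the edges $23$ and $45$. Put 1 on required edges and $x_e$ on each unsubdivided edge $e\ne h$ of $H$. This gives (a). For a hamiltonian circuit $x$ through $h$, the graph $\Psi(x)$ arises by replacing $h$ with the selected and required edges of the modules and then subdividing edges. This gives (b).

For (c), each clean hexagon node uses its required edge and one other edge. So $T$ selects a perfect matching in each hexagon of $F_j$, and the tie forces it to be $\Pi_{\xi_e}$. If $F_j$ were false, $T$ would contain a circuit avoiding $V(H)$. The degree statement holds because both end edges of a subdivided $e$ have value $\xi_e$. □

To supply free variables we use a *chain of $j$ diamonds*. It has nodes $v_0,\dots,v_j$ and, for each $i\ge1$, two adjacent nodes that are both joined to $v_{i-1}$ and $v_i$. Its hamiltonian $v_0$–$v_j$ paths correspond to strings of $j$ *bits*, the $i$th bit being the value of a designated edge of the $i$th diamond at $v_{i-1}$. The value of every edge of the chain is 1, a bit, or the complement of a bit.

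We now describe the method. Let $Q_n$ be the convex hull of the tours, and let $D_n$ be the polytope

$$x(\delta(v))=2\quad(v\in V(K_n)),\qquad 0\le x_e\le 1\quad(e\in E(K_n)),\tag{2}$$

whose integral points are the 2-factors. An inequality is *valid* if it holds on $Q_n$. Given integer distances $d$ with optimal tour length $l$, call a 2-factor *short* if its length is less than $l$. A *certificate* is a set of valid inequalities such that every short 2-factor violates one of them. Vercesi and Buchanan [13] study the smallest sets of subtour constraints that prove optimality in this way.

The method knows $l$, starts from (2), and obtains members of a class $\mathcal K$ of valid inequalities from an oracle. It may branch, cut, and discard subproblems in any manner that retains every short 2-factor satisfying the oracle inequalities obtained so far. This allows arbitrary integer disjunctions, repeated Chvátal–Gomory, split, and lift-and-project cuts, and variable fixing by reduced costs. It does not cover dominance or symmetry arguments, or formulations with further variables.

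When no subproblem remains, the inequalities obtained from the oracle form a certificate. Lower bounds on certificates are therefore lower bounds on running time. One may also allow linear programs over all of $\mathcal K$ at unit cost. By Helly's theorem, each rounding step and each infeasible linear program then depends on at most $n^2$ members of $\mathcal K$, so the bounds lose at most a factor $n^2$, as in [3]. The subtour constraints always form a certificate, so for classes that contain them, a bound $2^{\Omega(n)}$ on certificates is best possible up to the constant in the exponent.

The next lemma will do the counting. Its last step is Kane's argument [8] on the average sensitivity of an intersection of halfspaces, which O'Donnell, Servedio, and Tan [10] also adapted to prove anticoncentration.

LEMMA 2. *Let $Z$ be a finite set of vectors, let $z^*$ lie in its affine hull, and let $0<p\le1$. For $Y=(Y_1,\dots,Y_k)\in Z^k$, let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by $z^*$. There is $\eta>0$ such that, for all large $k$, a finite set $\mathcal F$ of affine functions has at least $2^{\eta k}$ members if*

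(i) *every $Y\in Z^k$ has $f(Y)>0$ for some $f\in\mathcal F$, and*

(ii) *for independent uniform $Y$ and $i$, with probability at least $p$ we have $f(Y^{(i)})\le0$ for all $f\in\mathcal F$.*

PROOF. Put $N=|Z|$. Write $z^*=\sum_z\lambda_z z$ with $\sum_z\lambda_z=1$, and fix an integer $\Lambda\ge\sum_z|\lambda_z|$. Each $f$ is a sum $\sum_i f_i(Y_i)$ of affine functions. Put $\rho_i(f)=\max_Z f_i-\min_Z f_i$. Then

$$|f(Y^{(i)})-f(Y)|\le\Lambda\rho_i(f)\qquad(Y\in Z^k).\tag{3}$$

Let $I(f)$ consist of $\lceil pk/4\rceil$ indices with the largest values $\rho_i(f)$, and let $\theta(f)$ be the least of these values. Define

$$X=\{Y\in Z^k: f(Y)>\Lambda\theta(f)\text{ for some }f\in\mathcal F\}.$$

If $f$ witnesses that $Y\in X$, then $f(Y^{(i)})>0$ for all $i\notin I(f)$, by (3). So (ii) gives $\Pr(Y\notin X)\ge p/2$ for large $k$.

Call $Y$ *typical* if, for every $f$, at least $pk/(8N)$ indices $i\in I(f)$ have $f_i(Y_i)=\min_Z f_i$. By the Chernoff bound, $Y$ fails to be typical with probability at most $|\mathcal F|e^{-pk/(32N)}$. If this exceeds $p/4$ we are done. Otherwise, with probability at least $p/4$, the point $Y$ is typical and outside $X$.

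Consider the random walk on $Z^k$ whose step chooses an index $i$ uniformly and replaces $Y_i$ by a uniform member of $Z$. Start at a typical $Y$, and choose $f$ with $f(Y)>0$. For large $k$, with probability at least $(p/(16N^2))^\Lambda$, the first $\Lambda$ steps move $\Lambda$ distinct components in $I(f)$ from a minimum of $f_i$ to a maximum. This raises $f$ by at least $\Lambda\theta(f)$, so the walk is then in $X$. The uniform distribution is stationary. Hence a single step $Y\to Y'$ from a uniform $Y$ satisfies

$$\Pr(Y\notin X,\ Y'\in X)\ \ge\ \gamma:=\frac{p}{4\Lambda}\Bigl(\frac{p}{16N^2}\Bigr)^{\Lambda}.\tag{4}$$

Number the functions $f^1,f^2,\dots$. Let $J(Y)$ be the first $j$ with $f^j(Y)>\Lambda\theta(f^j)$, with $J(Y)=\infty$ outside $X$. Put $\sigma_j(Y,Y')=\operatorname{sign}(f^j(Y)-f^j(Y'))$ and $\sigma_\infty=0$. The sum

$$\sigma_{J(Y)}(Y,Y')+\sigma_{J(Y')}(Y',Y)$$

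is 0 when $J(Y)=J(Y')$. Otherwise the term with the smaller index equals 1. So the sum is always nonnegative, and it equals 1 when exactly one of $Y,Y'$ is in $X$. The pairs $(Y,Y')$ and $(Y',Y)$ have the same distribution, and (4) gives $\mathbb E\,\sigma_{J(Y)}(Y,Y')\ge\gamma$.

For fixed $j$, the variable $\mathbb E[\sigma_j(Y,Y')\mid Y]$ is an average of $k$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality it exceeds $\gamma/2$ with probability at most $e^{-\gamma^2k/8}$. Therefore

$$\gamma\le\gamma/2+|\mathcal F|e^{-\gamma^2k/8},$$

which proves the lemma. □

Let $w\in D_m$ have $w_{ab}=1$, and let $n>m$. Replace $ab$ by a path through $n-m$ new nodes. Give the edges of this path value 1, give $ab$ and all other new edges value 0, and number the $n$ nodes in any of the $n!$ ways. We call the resulting points of $D_n$ the *subdivisions* of $w$ along $ab$, and count them once for each numbering.

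THEOREM 1. *Let $w\in D_m\setminus Q_m$ have $w_{ab}=1$, and let $0<p\le1$. There are $\varepsilon>0$ and $\Delta$ such that the following holds for all large $n$. Let $\mathcal K$ be any set of valid inequalities for $Q_n$, and suppose that at least a fraction $p$ of the $n$-node subdivisions of $w$ along $ab$ satisfy all of $\mathcal K$. Then there are distances in $\{0,1,\dots,\Delta\}$ for which every certificate contained in $\mathcal K$ has at least $2^{\varepsilon n}$ members.*

PROOF. We will build a ring of blocks, each with many states of equal cost. Every tour will be forced to pay more than these states do. However, an affine combination of the states of one block will produce a subdivision of $w$, and Lemma 2 will apply.

Let $U=V(K_m)$. Call the edges of $K_m$ other than $ab$ *core edges*, and let $u$ be the restriction of $w$ to them. Then $u$ is outside the convex hull of the hamiltonian $a$–$b$ paths on $U$. These paths and $u$ all have coordinate sum $m-1$. Separate them strictly by a rational vector, subtract a rational multiple of the all-ones vector, and scale. This gives an integral $c$ that is negative on $u$ and positive on every path.

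Now move $w$ toward a tour through $ab$ until $c^{\mathrm T}u$ reaches zero. The hypothesis on $\mathcal K$ is preserved, since subdivisions of tours are tours. We may thus assume that

$$c^{\mathrm T}u=0,\qquad c^{\mathrm T}P\ge1\quad\text{for every hamiltonian $a$–$b$ path $P$ on $U$}.\tag{5}$$

Put $B=\sum_e|c_e|\ge1$.

Take a set $A$ of $m+6$ further nodes, two of which are called $s$ and $t$. Let $C$ be the complete graph on $U\cup A$ with $ab$ and $st$ deleted. Let $\mathcal P$ be the set of hamiltonian $s$–$t$ paths in $C$ with at most one core edge. We claim that the affine hull of $\mathcal P$ consists of all vectors on $E(C)$ with degree 1 at $s,t$ and degree 2 elsewhere.

It suffices to show that a linear function $\varphi$ that is constant on $\mathcal P$ is a combination of the functions $x(\delta(v))$. Let $vv'$ be an edge of $C$, and let $q,q'$ be distinct nodes of $A\setminus\{s,t,v,v'\}$. Some path in $\mathcal P$ contains $vv'$ and $qq'$, in either prescribed relative orientation, and has no core edge except possibly $vv'$. Indeed, at least $m$ nodes of $A$ remain to separate the other nodes of $U$. Exchanging two edges of this path gives another member of $\mathcal P$, and so

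$$\varphi_{vv'}+\varphi_{qq'}=\varphi_{vq}+\varphi_{v'q'}.\tag{6}$$

Fix distinct $q_1,q_2,q_3\in A\setminus\{s,t\}$. After subtracting degree functions, we may assume that $\varphi$ vanishes on $q_2q_3$ and on all edges at $q_1$. For $v'\notin\{q_1,q_2,q_3\}$, equation (6) with $(v,q,q')=(q_3,q_2,q_1)$ gives $\varphi_{q_3v'}=0$. With $(v,q,q')=(q_3,q_1,q_2)$ it then gives $\varphi_{v'q_2}=0$. Finally, with $(q,q')=(q_1,q_2)$, it shows that $\varphi$ vanishes on every remaining edge. This proves the claim.

A *block* is a copy of $C$ with a chain of $2B$ diamonds starting at $t$. The *cost* of a vector on its edges is the value of $c$ on the core edges plus the sum of the bits. Let $Z$ be the set of vectors of cost $B$ that consist of a path in $\mathcal P$ followed by a hamiltonian path along the chain. Every path in $\mathcal P$ extends to a member of $Z$, because $|c_e|\le B$.

The *frame* of a block consists of a fixed path from $s$ to $a$ with node set $(A\setminus\{t\})\cup\{a\}$, the edge $bt$, and a fixed hamiltonian path along the chain with bit sum $B$. Let $z^*$ be the frame together with the values $u$ on the core edges. We check that $z^*$ is in the affine hull of $Z$. By the claim, some affine combination of members of $Z$ agrees with $z^*$ on $C$. Its cost is $B$, so by (5) its bits sum to $B$. It can be corrected on the chain by adding multiples of differences of members of $Z$ that share a path without core edges, since these differences span all changes of the bits with sum zero.

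Form $H$ from $k$ disjoint blocks by joining the end of each chain to the node $s$ of the next block, cyclically. Let $h$ be one of the joining edges. We use formulas in the noncore edges of the blocks only.

- For $1\le i\le k$, the formula $F_i$ says that the noncore edges of block $i$ agree with a member of $Z$ or with the frame.
- The formula $F_0$ says that in at least one block the noncore edges agree with the frame.

These formulas have $O(k)$ occurrences of variables, with a constant depending only on $w$. So Lemma 1 applies on $n$ nodes with $k=\Omega(n)$.

Put $M=4B+1$. Let $d$ be $M\pi$ plus the costs of the blocks, the cost of an edge $e$ being placed on $e'$. All distances lie in $\{0,\dots,2M\}$. Put $l_0=M(n-|E^*|)+kB$. We show that every tour $T$ is longer than $l_0$.

Let $\xi$ be as in Lemma 1(c). Call block $i$ *intact* if its nodes, the sets $S(e)$ of its edges, and $S(F_i)$ are all clean. These node sets are disjoint for different blocks, so at most $2\operatorname{def}(T)$ blocks are not intact. In every block the cost of $\xi$ is at least $-B$.

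In an intact block, $F_i$ holds and $\xi$ has degree 2 at each node of $U$. Suppose first that the noncore edges agree with some $z\in Z$. Then $\xi$ and $z$ have the same core degrees. Since $z$ has at most one core edge, they coincide on the block, and the cost is $B$. Suppose instead that the noncore edges agree with the frame. Then the core edges of $T$ have degree 1 at $a,b$ and degree 2 at the other nodes of $U$. They contain no circuit, so they form a hamiltonian $a$–$b$ path on $U$. By (5) the cost is at least $B+1$.

If $T$ has a defect, (1) now gives

$$d^{\mathrm T}T\ge l_0+(M-4B)\operatorname{def}(T)>l_0.$$

If it has none, all blocks are intact and $F_0$ holds, so again $d^{\mathrm T}T>l_0$.

For a sequence $Y$ of $k$ block vectors, give the joining edges value 1 and let $\Phi(Y)$ be the image under $\Psi$. The map $\Phi$ is affine. For $Y\in Z^k$, Lemma 1(b) shows that $\Phi(Y)$ is a 2-factor of length $l_0$, so it is short.

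Moreover, each $\Phi(Y^{(i)})$ is a subdivision of $w$. To see this, replace $u$ in block $i$ by a hamiltonian $a$–$b$ path $P$ on $U$. The result is a hamiltonian circuit of $H$ satisfying all the formulas. Its image is a tour, consisting of $P$ and an $a$–$b$ path through the other $n-m$ nodes. Core variables affect only their own coordinates, so restoring $u$ gives a subdivision.

Number the nodes of $G$ uniformly at random. Each $\Phi(Y^{(i)})$ becomes a uniform subdivision of $w$. Hence, for some numbering, at least a fraction $p$ of the pairs $(Y,i)$ give a point satisfying $\mathcal K$. Fix this numbering and a finite certificate contained in $\mathcal K$. For each of its inequalities $g^{\mathrm T}x\ge g_0$, take the function $f=g_0-g^{\mathrm T}\Phi$. These functions satisfy both conditions of Lemma 2, so there are at least $2^{\eta k}$ of them. □

The class in Theorem 1 need not be finite, symmetric, or computable. For example, it may contain every valid inequality except those violated by a subdivision of one fixed point on six cities.

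Now let $\mathcal K$ contain valid inequalities for every number of cities, and let $R_n$ be the set of points of $D_n$ that satisfy its $n$-city members. Call $\mathcal K$ *stable* if, for all $n>m$, every $n$-node subdivision of a point of $R_m$ lies in $R_n$. In other words, no violated point becomes acceptable when a path of 1-edges is shrunk to one edge. Shrinking is a standard preliminary to separation; see Padberg and Rinaldi [11]. The subtour constraints are stable, and so is any union of stable classes.

Recall that the Chvátal closure of a set $R$ is defined by the inequalities $g^{\mathrm T}x\le\lfloor g_0\rfloor$, where $g$ is integral and $g^{\mathrm T}x\le g_0$ holds on $R$. The rank statement below extends the linear bound of [2] for the subtour polytope, and its proof follows the method of that paper.

THEOREM 2. *For every stable class $\mathcal K$, exactly one of the following holds.*

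(i) *For all $n$ and $e$, the sets $R_n$ and $Q_n$ have the same points with $x_e=1$. Every $n$-city instance is solved, without rounding, by $n-1$ linear programs over faces of $R_n$, and has a certificate of at most $n^3$ members of $\mathcal K$.*

(ii) *There are $\varepsilon>0$ and $\Delta$ such that, for all large $n$, some $n$-city instance with distances in $\{0,\dots,\Delta\}$ has no certificate of fewer than $2^{\varepsilon n}$ members of $\mathcal K$. Moreover, $Q_n$ cannot be obtained from $R_n$ in fewer than $\varepsilon n$ rounds of Chvátal closure.*

PROOF. Suppose that the first sentence of (i) holds. Minimizing over $R_n\cap\{x_e=1\}$ for each of the $n-1$ edges $e$ at one node solves the instance. For each such edge, the compact set

$$\{x\in D_n:x_e=1,\ d^{\mathrm T}x\le l-1\}$$

misses $R_n$. By Helly's theorem, at most $n^2$ members of $\mathcal K$ exclude all of it. Together these inequalities form a certificate.

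Otherwise some $w\in R_m\setminus Q_m$ has an edge of value 1. All its subdivisions satisfy $\mathcal K$, and Theorem 1 with $p=1$ gives the bound on certificates.

For the rank we keep the notation of that proof. Let $N=|Z|$, and let $\bar z$ be the average of $Z$. A *$j$-point* is a point $\Phi(Y)$ in which $j$ components of $Y$ equal $\bar z$ and the others lie in $Z$. It has length $l_0$, so it is outside $Q_n$.

Since $\bar z$ is in the relative interior of the convex hull of $Z$, there is a constant $j_0\ge2$ such that

$$z'=(j\bar z-z^*)/(j-1)$$

lies in this hull for all $j\ge j_0$. A $j$-point is the average of the $j$ points obtained by replacing one of its components $\bar z$ by $z^*$ and the other $j-1$ by $z'$. Each of these is a convex combination of points $\Phi(Y^{(i)})$ with $Y\in Z^k$, and these lie in $R_n$. So $R_n$ contains all $j$-points with $j\ge j_0$.

It remains to show that if a set $R$ contains all $j$-points with $j\ge j_1$, then its closure contains all $j$-points with $j\ge j_1+N$. Let $x$ be such a point, and let $g^{\mathrm T}x\le g_0$ be an inequality with integral $g$ that holds on $R$. The function $g^{\mathrm T}\Phi$ is a sum of affine functions of the blocks, each integral on $Z$. If one of them is not constant on $Z$, replacing $\bar z$ by a maximizer in that block gains at least $1/N$.

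If $x$ admits $N$ such replacements, make them. The new point is in $R$, so $g^{\mathrm T}x\le g_0-1$. If it admits fewer, make all of them. The new point is in $R$, and $g$ has an integral value there that is at least $g^{\mathrm T}x$. In both cases $g^{\mathrm T}x\le\lfloor g_0\rfloor$. Thus the $k$-point survives $\lfloor(k-j_0)/N\rfloor=\Omega(n)$ rounds. □

Contracting $e$ maps the face $x_e=1$ of $Q_n$ onto $Q_{n-1}$. Alternative (i) therefore amounts to a complete linear description of the problem.

We turn to a bound with an explicit exponent, which applies to all valid inequalities with moderate coefficients. The diagonal set in the proof is the one that Kaibel and Weltge [7] use for the all-different constraint. Here we use an order relation, so that a single objective makes the whole diagonal short.

THEOREM 3. *Let $n\ge62$ and $k=\lfloor n/62\rfloor$. There are distances in $\{0,\dots,2^{k+1}\}$ on $K_n$ such that, for every $W$, a certificate whose inequalities have integer coefficients of absolute value at most $W$, with arbitrary right-hand sides, has at least $2^k/(2nW+1)$ members.*

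PROOF. Let $H$ be a chain of $2k$ diamonds whose ends are joined by an edge $h$. Call the bits $y_1,\dots,y_k,z_1,\dots,z_k$, and write $[y]=\sum_i2^{i-1}y_i$. Define

$$\Gamma_1=y_1\wedge\neg z_1,\qquad \Gamma_i=(y_i\wedge\neg z_i)\vee\bigl((y_i\vee\neg z_i)\wedge \Gamma_{i-1}\bigr).$$

Then $\Gamma_k$ says that $[y]>[z]$, and it has $4k-2$ occurrences of variables. Since $(6k+1)+14(4k-2)+2\le n$, Lemma 1 applies to this one formula. The graph $G$ has maximum degree at most 4, and hence at most $2n$ edges. Let $\Phi(y,z)$ be the image under $\Psi$ of the circuit with bits $y,z$.

Let $d$ be $2^k\pi$, with $2^{i-1}$ added on the edge $e'$ for $y_i$ and subtracted on the edge $e'$ for $z_i$. Put $l_0=2^k(n-|E^*|)$. By (1), a tour with a defect has length at least $l_0+2^k-(2^k-1)$. A tour without defects satisfies $\Gamma_k$ and has length $l_0+[y]-[z]>l_0$. So the $2^k$ 2-factors $\Phi(y,y)$, which have length $l_0$, are short.

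Let $g^{\mathrm T}x\ge g_0$ belong to the certificate. We can write

$$g^{\mathrm T}\Phi(y,z)=\mu^{\mathrm T}y+\nu^{\mathrm T}z+\text{constant},$$

where $\mu$ is integral and $\sum_i|\mu_i|\le2nW$. Suppose that $\Phi(y,y)$ and $\Phi(z,z)$ both violate the inequality, with $[y]>[z]$. Since $\Phi(y,z)$ is a tour,

$$g^{\mathrm T}\Phi(y,z)\ge g_0>g^{\mathrm T}\Phi(z,z),$$

and so $\mu^{\mathrm T}y>\mu^{\mathrm T}z$. The points $\Phi(y,y)$ cut off by one inequality thus have distinct values $\mu^{\mathrm T}y$. There are at most $2nW+1$ such values. □

For fixed $W$, Theorem 1 removes the need for large distances.

COROLLARY. *For every $W$ there are $\varepsilon>0$ and $\Delta$ such that, for all large $n$, some $n$-city instance with distances in $\{0,\dots,\Delta\}$ needs at least $2^{\varepsilon n}$ oracle inequalities when the oracle supplies all valid inequalities with integer coefficients of absolute value at most $W$.*

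PROOF. Choose $m\ge62$ with $2^{\lfloor m/62\rfloor}>m^2(2mW+1)$. Take the instance of Theorem 3 on $m$ nodes and a required edge $ab$. Let $\mathcal K'$ be the set of inequalities with the stated coefficients that hold for all tours through $ab$. The count in the last proof used only such tours. So any $m^2$ members of $\mathcal K'$ are satisfied by some $\Phi(y,y)$.

By Helly's theorem, some $w$ in the convex hull of the points $\Phi(y,y)$ satisfies all of $\mathcal K'$. It has $w_{ab}=1$ and length $l_0$, so $w\in D_m\setminus Q_m$. A valid $n$-city inequality with the stated coefficients becomes a member of $\mathcal K'$ when composed with any subdivision along $ab$. Hence every subdivision of $w$ satisfies it, and Theorem 1 applies. □

Already $W=2$ includes the subtour, comb, and clique-tree inequalities, together with every valid 0–1 inequality.

Finally, the constant $\varepsilon$ in Theorem 1 cannot be chosen independently of $w$. For $m\ge6$, move a disconnected 2-factor through $ab$ slightly toward the average of the tours through $ab$. This gives a point $w\notin Q_m$ with all coordinates positive. Let $\mathcal K$ consist of all valid inequalities satisfied by its subdivisions.

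Color the $n$ nodes at random with $m-2$ colors, and let $E'$ be the set of monochromatic edges. Every subdivision has a complete graph on $m-1$ nodes in its support, so it has $x(E')>0$. For any $d$ and sufficiently large $\kappa$, the inequality $d^{\mathrm T}x+\kappa\,x(E')\ge l$ therefore belongs to $\mathcal K$. It cuts off every short 2-factor that avoids $E'$, and a given 2-factor does so with probability at least $(1-2/(m-2))^n$. There are fewer than $2^{n^2}$ 2-factors, so independent colorings yield a certificate of size $n^22^{O(n/m)}$ for every instance.
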